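\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proofoutline}{\noindent\emph{Proof Sketch. }}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xv}{X_{\mathrm{val}}}
\newcommand{\yv}{y_{\mathrm{val}}}
\newcommand{\bh}{\hat\beta}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{\bf Tuning the ElasticNet online:\\ logarithmic regret and its computational price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Khodak, Sharma and Talwalkar showed that the two ElasticNet parameters can be tuned over a sequence of $T$ regression instances with regret $\tilde O(\sqrt T)$. Their protocol withholds only the validation labels, yet their algorithm ignores the current instance altogether. We ask what a learner gains by looking at it, and at what cost. When each instance has one validation example, the optimal regret is $\Theta(\log T)$. For every $a\in[0,1]$ we give a learner with time $\tilde O(T^a)$ per round and regret $\tilde O(T^{(1-a)/2})$, and we prove that every point of this curve has the optimal exponent under the randomized Strong Exponential Time Hypothesis. Thus $\sqrt T$ is a computational barrier and not a statistical one. The barrier needs both parameters: polylogarithmic time per round suffices for regret $\tilde O(T^{1/3})$ for the well-conditioned LASSO and $O(\log T)$ for Ridge. For the AIC and BIC objectives, looking at the instance removes the need for any smoothness assumption on the data, but not in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.
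\end{abstract}

\section{Introduction}

The ElasticNet \cite{ZH05} fits a linear model to a dataset $(X,y)\in\R^{m\times p}\times\R^m$ by solving
\begin{equation}\label{eq:en}
\bh(\lambda)=\operatorname*{argmin}_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\tfrac12\lambda_2\|\beta\|_2^2 .
\end{equation}
Its special cases are the LASSO ($\lambda_2=0$) and Ridge regression ($\lambda_1=0$). Balcan, Khodak, Sharma and Talwalkar \cite{BKST22} study how to learn $\lambda=(\lambda_1,\lambda_2)$ from many regression instances. In their online setting the learner names a parameter for each arriving instance, pays the validation loss, and is compared with the best fixed parameter in hindsight. They obtain regret $\tilde O(\sqrt T)$ for bounded data with smoothly distributed labels, and they leave an efficient implementation open.

The protocol of \cite{BKST22} asks only that the parameter be chosen without seeing the validation labels. A learner may therefore fit the current training set several times, and inspect the resulting predictions, before it commits. The algorithm of \cite{BKST22} does not do this. It is \emph{blind}, by which we mean that its choice depends only on earlier instances. In this work we ask whether $\sqrt T$ is the right rate for a learner that looks, and how much computation a better rate requires. Our contributions are as follows.

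\begin{itemize}[leftmargin=*]
\item With one validation example per instance, $\tilde O(k)$ fits per round give regret $\tilde O(1+\sqrt{T/k})$, and enough fits give the optimal regret $O(\log T)$ (Theorem~\ref{thm:upper}). The learner outputs a single parameter pair in each round. In contrast, blind learners have regret $\Omega(\sqrt T)$, and so do all learners that must use one parameter pair for two validation examples (Theorem~\ref{thm:stat}).
\item This trade-off is tight. Under the randomized Strong Exponential Time Hypothesis (SETH), time $T^a$ per round and regret $T^\rho$ force $a+2\rho\ge1$, even if both bounds may be multiplied by any polynomial in the instance size (Theorem~\ref{thm:seth}). The result applies to all algorithms, however they use the data.
\item If only one parameter is tuned, as for the LASSO, the regret improves to $\tilde O(1+(T/k^2)^{1/3})$. This is optimal among learners that use only the predictions of their fits (Theorem~\ref{thm:query}). For Ridge there is no trade-off at all.
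\item For the discontinuous AIC and BIC objectives, a learner that looks has regret $\tilde O(\sqrt T)$ on every bounded sequence, with no smoothness assumption. Neither blind learners nor, unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time learners can achieve this (Theorems~\ref{thm:aic} and~\ref{thm:aichard}).
\end{itemize}

The case of one validation example covers leave-one-out cross-validation and ordinary sequential prediction, in which the past is the training set and the next example is the validation set. Moreover, both sides of the trade-off hold for validation sets of any size if the learner may predict with the average of two fits.

\medskip
\noindent{\bf Key challenges and insights.} Fast rates for the squared loss come from averaging, and an average of ElasticNet fits is usually not an ElasticNet fit. On a single example, however, the average of two predictions is attained by a parameter between the two. The remaining difficulty is cost, since aggregation over a sufficiently fine grid takes $T^2$ fits per round. We estimate the loss surface by sampling its increments at all scales, and we pay for most of the variance with the gain from averaging.

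For the lower bound we hide $4^n$ truth assignments in the parameter square, so that a satisfying one lowers the loss by $2^{-n}/\poly(n)$. Up to the polynomial this is the largest gain that Lipschitz continuity allows. A construction that lost an extra constant factor per variable would give the wrong exponent. We fold each of two inputs $n$ times, shrinking the scale by only $2+1/n$ per fold. The folds are exponentially small, so they must be shielded from the $\ell_1$ penalty, which varies by a constant over the square. We do this with auxiliary features derived from a Chebyshev polynomial.

\subsection{Related work}

Later work on tuning the ElasticNet across instances has mainly concerned sample complexity in the distributional setting \cite{BNS23,BGS25}. The online bound of \cite{BKST22} rests on the dispersion framework \cite{BDV18,BDP20}, whose algorithms are blind and whose rates are $\sqrt T$ at best.

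It is classical that aggregation gives logarithmic regret for the squared loss when the learner may leave the comparison class \cite{Vov01,CL06}, and that non-convexity forces slow rates otherwise \cite{LBW98}. Our algorithm combines two known devices. Predicting with the midpoint of two sampled experts, and centering the loss estimates at a sampled expert, is due to Saad and Blanchard \cite{SB23}. Estimating a function through its increments across scales is the multilevel Monte Carlo method \cite{Hei01}. The regret bound of \cite{SB23} is linear in the number of experts, and on a grid in the plane it gives $\tilde O(T^{2/3}k^{-1/3})$. Eldowa et al.\ \cite{ERCMG26} show that two evaluations per round give regret $\tilde O(\sqrt T)$ for Lipschitz losses in dimension at most two. This covers the regret at the endpoint $k=1$ of our two-parameter curve.

LASSO paths can be exponentially long \cite{MY12}. Sharma \cite{Sha26} uses such paths to prove that attaining zero validation loss with the LASSO is NP-complete. That reduction has a growing number of validation examples and exponentially separated entries. It does not provide the quantitative gap that we need, and it does not cover AIC. The idea of repeated folding appears in \cite{BN01,Tel16}. Trade-offs between time and regret in an oracle model are studied in \cite{HK16}.

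\section{Preliminaries and a Key Construction}\label{sec:prelim}

An instance is a tuple $(X,y,\Xv,\yv)$ with at most $p$ features, at most $m$ training examples and $m'\le m$ validation examples. Its loss is
\[
\ell(\lambda)=\tfrac1{m'}\|\Xv\bh(\lambda)-\yv\|_2^2 .
\]
Our normalization in \eqref{eq:en} differs from that of \cite{BKST22} by a factor of two in $\lambda_1$. The parameter set $\Lambda\subseteq[0,\lambda_{\max}]^2$ is a rectangle ($d=2$) or a segment ($d=1$).

\medskip\noindent{\it Online setting.} A sequence of $T\ge2$ instances is fixed in advance. In round $t$ the learner sees $(X,y,\Xv)$, chooses $\lambda^{(t)}\in\Lambda$, and then sees $\yv$. Its regret is
\[
\E\sum_{t=1}^T\ell_t(\lambda^{(t)})-\min_{\lambda\in\Lambda}\sum_{t=1}^T\ell_t(\lambda),
\]
where the expectation is over the learner's coins.

\begin{assumption}[Boundedness]\label{ass}
All data entries have absolute value at most $R$, and $X^\top X+\lambda_2I\succeq\mu I$ for all $\lambda\in\Lambda$, where $\mu>0$.
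\end{assumption}

\noindent The second condition holds for every design if $\lambda_2\ge\mu$ on $\Lambda$, as is assumed in \cite{BKST22}. For the LASSO it is a condition on the design. Without an argument, $\poly$ denotes a polynomial in $m,p,R,\lambda_{\max},1/\mu$ and the bit length of an instance. It never depends on $T$. The notation $\tilde O$ hides such factors and logarithms. A \emph{fit} is one evaluation of $\bh(\lambda)$. For rational data and $\lambda$ it is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK79}.

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{ass}, $\bh$ is $\poly$-Lipschitz on $\Lambda$. Identify $\Lambda$ affinely with $[0,1]^d$. There are $H,L\le\poly$, with $L\ge1$, such that $\ell/H$ takes values in $[0,1]$ and is $L$-Lipschitz in the maximum norm.
\end{lemma}
\begin{proof}
The optimality conditions give $\|X\bh\|^2+\lambda_2\|\bh\|^2\le y^\top X\bh$. The left side is therefore at most $\|y\|^2$, and $\|\bh\|\le B:=R\sqrt{m/\mu}$. The objective for $\lambda$ is $\mu$-strongly convex, and at $\bh(\lambda')$ it has a subgradient of norm at most $(\sqrt p+B)\|\lambda-\lambda'\|_\infty$. Hence $\|\bh(\lambda)-\bh(\lambda')\|\le(\sqrt p+B)\|\lambda-\lambda'\|_\infty/\mu$. Validation rows have norm at most $R\sqrt p$, so we may take $H=R^2(1+B\sqrt p)^2$ and $L=1+2\lambda_{\max}\sqrt p(\sqrt p+B)/\mu$.
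\end{proof}

\subsection{Searching over truth assignments with the ElasticNet}

Both of our computational lower bounds follow from the next theorem. The important point is that the formula has about $2n$ variables while the signal has size about $2^{-n}$.

\begin{theorem}\label{thm:structure}
Let $n$ be larger than an absolute constant. Given a CNF formula $\varphi$ with $2n-2$ variables and $s$ clauses, an integer $P\ge1$ and a sign $\sigma$, one can compute in time $\poly(n,s,P)$ a rational training set with entries in $[-1,1]$, a set of $P$ output features, and a number $\gamma\ge2^{-n}/\poly(n,s,P)$. On $\Lambda=[1,2]^2$ the output coefficients lie in $[0,1]$ and behave as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & $\varphi$ satisfiable & $\varphi$ unsatisfiable\\\hline
$\sigma=+1$ & all are $\ge\gamma$ for some $\lambda$ & all are $0$ for every $\lambda$\\
$\sigma=-1$ & all are $0$ for some $\lambda$ & all are $\ge\gamma$ for every $\lambda$
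\end{tabular}
\end{center}
Apart from the outputs and $4n+s$ further features, every feature has a nonzero coefficient throughout $\Lambda$.
\end{theorem}

\begin{proofoutline}
We attach auxiliary features to a feature so that the $\ell_1$ penalty on its positive values cancels up to an exponentially small error (Lemma~\ref{lem:realize}). The feature then acts as a nonnegative variable in a quadratic program. Two such variables approximate a fold $z\mapsto|z-c|$. A chain of $n$ folds ends near zero only if each earlier fold has clearly chosen a side, and these choices are the truth values (Lemma~\ref{lem:chain}). We use two chains and show that every pair of choice sequences occurs somewhere in $\Lambda$. Weakly coupled variables then test the clauses (Lemma~\ref{lem:logic}). The full proof is in Appendix~\ref{app:structure}.
\end{proofoutline}

\section{Learning to Regularize at Fast Rates}\label{sec:main}

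\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $m'=1$. For every integer $k\ge1$ there is a learner that uses $O(k\log(kLT))$ fits and time $k\cdot\poly\cdot\polylog(kT)$ per round, and whose regret is
\begin{enumerate}[label=(\roman*),nosep]
\item $O\big(H(1+L\sqrt{T/k})\log(kLT)\big)$ if $d=2$;
\item $O\big(H(1+(L^2T/k^2)^{1/3})\log^2(kLT)\big)$ if $d=1$.
\end{enumerate}
In particular, $k=\lceil L^2T\rceil$ in (i) gives regret $O(H\log(LT))$. For Ridge with $\lambda_2\ge\mu$, regret $O(H\log(LT))$ is achievable in time $\poly\cdot\polylog(T)$ per round. All these bounds hold for every $m'$ if the learner may predict with the average of two fits.
\end{theorem}

We identify $\Lambda$ with $[0,1]^d$, divide all losses by $H$, and round $k$ down to a power of $2^d$. \emph{Level} $j$ consists of the $N_j=2^{dj}$ dyadic cubes of side $2^{-j}$. A cube $Q$ has center $c(Q)$ and parent $Q^{\uparrow}$. We use the levels $j_0\le j\le K$, where $N_{j_0}\ge k$. Each of them is split into $N_j/k$ \emph{groups} of $k$ cubes that are consecutive in lexicographic order. The \emph{grid} is the set of centers at level $K$.

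\begin{algorithm}[h]
\caption{Multilevel midpoint tuning $(k,j_0,K,\eta)$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be uniform on the grid.
\FOR{$t=1,\dots,T$}
\STATE Draw $J,J'$ independently from $\pi_t$.
\STATE\label{step:bisect} By bisection on the segment $JJ'$, output $\lambda^{(t)}$ within $1/(LT)$ of a parameter whose prediction is the average of the predictions at $J$ and $J'$. Observe $\yv$.
\STATE Independently for each $j=j_0,\dots,K$, pick a uniformly random group of level $j$. For each $Q$ in it, compute $\Delta(Q)=\ell_t(c(Q))-\ell_t(c(Q^\uparrow))$ if $j>j_0$, and $\Delta(Q)=\ell_t(c(Q))-\ell_t(J')$ if $j=j_0$.
\STATE Let $Z_t(v)$ be the sum of $(N_j/k)\Delta(Q)$ over the picked cubes $Q$ containing $v$, where $j$ is the level of $Q$. Set $\pi_{t+1}(v)\propto\pi_t(v)e^{-\eta Z_t(v)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the regret bounds (i) and (ii)]
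Put $F_t(\lambda)=(\Xv\bh(\lambda)-\yv)/\sqrt{m'H}$, so that $\ell_t=\|F_t\|^2\le1$. Condition on the past, and let $D_t=\E\|F_t(J)-F_t(J')\|^2$. By the parallelogram law, the average of the two fits has expected loss
\begin{equation}\label{eq:mid}
\langle\pi_t,\ell_t\rangle-D_t/4 .
\end{equation}
If $m'=1$, the prediction is a continuous real function on the segment $JJ'$, so it takes the average of its two end values. Step~\ref{step:bisect} therefore succeeds with $O(\log(LT))$ fits, does not use $\yv$, and adds at most $1/T$ to the loss. This is the only use of $m'=1$.

Given $J'$, a cube of level $j$ is picked with probability $k/N_j$. The increments telescope, so $Z_t(v)$ has conditional mean $\ell_t(v)-\ell_t(J')$. Its conditional variance is at most $\sum_j(N_j/k)\Delta(Q_j)^2$, where $Q_j$ is the cube of level $j$ containing $v$. We have $|\Delta(Q_j)|\le L2^{-j-1}$ for $j>j_0$, and
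\[
\Delta(Q_{j_0})^2\le2(\ell_t(v)-\ell_t(J'))^2+L^24^{-j_0}.
\]
Also $|\ell_t(v)-\ell_t(J')|\le2\|F_t(v)-F_t(J')\|$. Averaging over $v\sim\pi_t$ and $J'$ gives
\begin{equation}\label{eq:var}
\E\langle\pi_t,Z_t^2\rangle\le\frac{12N_{j_0}}{k}D_t+\Gamma,\qquad \Gamma=\frac{L^2}{k}\sum_{j=j_0}^K2^{(d-2)j}.
\end{equation}
Suppose that
\begin{equation}\label{eq:eta}
\eta\le\frac{k}{48N_{j_0}}\qquad\text{and}\qquad\frac{\eta L}{k}\sum_{j=j_0+1}^K2^{(d-1)j}\le1 .
\end{equation}
Then $\eta|Z_t|\le\frac1{48}+\frac12$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the usual potential argument for exponential weights gives, for every grid point $v$,
\[
\sum_t\big(\langle\pi_t,Z_t\rangle-Z_t(v)\big)\le\frac{\ln N_K}{\eta}+\eta\sum_t\langle\pi_t,Z_t^2\rangle .
\]
Take expectations, with $v$ the grid point nearest to the best parameter. The term $\ell_t(J')$ cancels on the left. By \eqref{eq:var} and \eqref{eq:eta}, $D_t$ appears on the right with coefficient at most $1/4$, and \eqref{eq:mid} cancels it. The regret is thus at most
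\begin{equation}\label{eq:master}
dK/\eta+\eta T\Gamma+TL2^{-K}+1 .
\end{equation}

For $d=2$ take $N_{j_0}=k$, $K=\lceil\log_2\sqrt{kT}\rceil$ and $\eta=\min\{1/48,\sqrt{k/T}/(4L)\}$. Condition \eqref{eq:eta} holds because $2^{K+1}\le4\sqrt{kT}$. As $\Gamma\le(K+1)L^2/k$, bound (i) follows from \eqref{eq:master}.

For $d=1$ we may assume $L\le kT$, since otherwise (ii) is trivial. Let $N_{j_0}$ be the least power of two that is at least $\max\{k,(kTL^2)^{1/3}\}$, so that $N_{j_0}\ge L$. Take $K=\max\{j_0,\lceil\log_2(LT)\rceil\}$ and $\eta=k/(48KN_{j_0})$. Then \eqref{eq:eta} holds and $\Gamma\le2L^2/(kN_{j_0})$. Hence $\eta T\Gamma\le TL^2/N_{j_0}^2\le N_{j_0}/k$, and \eqref{eq:master} is $O(K^2N_{j_0}/k)$. This is (ii).
\end{proof}

\noindent The running time and the claim about Ridge are proved in Appendix~\ref{app:main}.

\medskip\noindent{\it Discussion and applications.} Suppose the instances are drawn i.i.d., for example as random leave-one-out splits of one dataset. Run Algorithm~\ref{alg} with $k=T$ and keep the pair $(J,J')$ of a uniformly random round. On a fresh instance, Step~\ref{step:bisect} with this pair has expected loss within $\epsilon$ of that of the best fixed parameter after $T=\tilde O(1/\epsilon)$ instances and $\tilde O(1/\epsilon^2)$ fits in total. The bounds of \cite{BKST22,BNS23} use order $1/\epsilon^2$ instances. There is no conflict, because our parameter depends on the point being predicted.

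\subsection{Lower bounds}

Randomized SETH \cite{IP01} states that for every $\epsilon>0$ there is a $w$ such that no bounded-error algorithm decides $w$-SAT on $N$ variables in time $O(2^{(1-\epsilon)N})$.

\begin{theorem}\label{thm:seth}
Assume randomized SETH, and let $a,\rho\ge0$ satisfy $a+2\rho<1$. For $\Lambda=[1,2]^2$, $R=1$ and $m'=1$, no learner has total running time $\poly\cdot T^{1+a}$ and regret $\poly\cdot T^\rho$. This remains true if the learner may output several parameters and predict with the average of their fits.
\end{theorem}

\begin{proof}
Suppose such a learner exists. Given a formula, padded to have $2n-2$ variables, apply Theorem~\ref{thm:structure} with $P=1$ and $\sigma=+1$. Let $o(\lambda)$ be the output coefficient. Take the indicator vector of the output feature as the validation example, with label $1$, so that $\ell(\lambda)=(1-o(\lambda))^2$. Present this instance in all $T$ rounds. Round each parameter that the learner outputs to $\poly(n,s)$ bits, so that $o$ changes by at most $\gamma/4$ (Lemma~\ref{lem:lip}). Accept if $o>0$ at one of the rounded parameters.

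An unsatisfiable formula is never accepted. Suppose the formula is satisfiable. The excess loss over the best parameter is nonnegative in each round, also for averages of fits. If we reject, then every parameter output had $o<\gamma/2$, and the total excess loss is at least
\[
T\big((1-\gamma/2)^2-(1-\gamma)^2\big)\ge\gamma T/4 .
\]
By Markov's inequality we reject with probability at most $4\,\poly\cdot T^{\rho-1}/\gamma$. This is below $1/3$ for a suitable $T=2^{n/(1-\rho)}\poly(n,s)$. The total time is $2^{n(1+a)/(1-\rho)}\poly(n,s)$. The constant $(1+a)/(1-\rho)$ is less than $2$ and does not depend on the clause width, which contradicts the hypothesis.
\end{proof}

\noindent Theorem~\ref{thm:upper}(i) with $k=\lceil T^a\rceil$ attains the line $a+2\rho=1$ up to logarithms. The next two results are unconditional, and are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:stat}
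Let $\Lambda=[1,2]^2$, and let $m,p,R$ be suitable absolute constants. The worst-case regret is (i) $\Omega(\log T)$ for every learner if $m'=1$, (ii) $\Omega(\sqrt T)$ for every learner if $m'=2$, and (iii) $\Omega(\sqrt T)$ for every blind learner if $m'=1$.
\end{theorem}

\begin{theorem}\label{thm:query}
Let $1\le k\le\sqrt T$. Consider a learner whose only access to $\Xv$ is through the predictions $\Xv\bh(\lambda)$ at $k$ adaptively chosen parameters in the current round. Its regret is $\Omega((T/k^2)^{1/3})$ on some sequence of LASSO instances with $X=I_p$, $p=O((kT)^{1/3})$, $m'=1$ and $R,H,L=O(1)$.
\end{theorem}

\section{Extension to Information Criteria}\label{sec:aic}

Following \cite{BKST22}, we now use the loss $\ell(\lambda)+c\|\bh(\lambda)\|_0$, with $c=2$ for AIC and $c=2\log m$ for BIC. This loss is discontinuous, and \cite{BKST22} control the discontinuities through the smoothness of the training labels. But the discontinuous term does not involve $\yv$, so the learner knows it in advance.

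\begin{theorem}\label{thm:aic}
Under Assumption~\ref{ass}, and for every $m'$, some learner has regret $O((H+cp)\sqrt{T\log(LT)})$ for the penalized loss. For AIC with $\Lambda=[1,2]^2$, $m'=1$ and suitable constants $m,p,R$, every learner has worst-case regret $\Omega(\sqrt T)$, and every blind learner has worst-case regret at least $T$.
\end{theorem}

\begin{proof}
Divide $[0,1]^d$ into $\lceil LT\rceil^d$ equal cubes. In each round, let the expert for a cube $Q$ propose a point of $Q$ that minimizes $\|\bh\|_0$ on the current training set. Its penalized loss exceeds that of any $\lambda\in Q$ by at most $H/T$. Randomized exponential weights over these experts \cite{CL06} gives the upper bound. The lower bounds are proved in Appendix~\ref{app:aic}.
\end{proof}

\noindent This learner searches each cube for its sparsest fit. Some hard computation of this kind is unavoidable.

\begin{theorem}\label{thm:aichard}
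Let $\rho<1$, $\Lambda=[1,2]^2$ and $R=1$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner for AIC or BIC has regret $\poly\cdot T^\rho$ and runs in time polynomial in $T$ and the instance size.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:structure} with $\sigma=-1$ and $P=4n+s+1$. Set the validation data to zero and repeat the instance $T$ times. Let $p_0=p-P-4n-s$. If the formula is unsatisfiable, then $\|\bh\|_0\ge p_0+P$ throughout $\Lambda$. If it is satisfiable, then $\|\bh\|_0\le p_0+P-1$ somewhere. In the second case, for a polynomially large $T$, Markov's inequality shows that the learner outputs such a parameter with probability at least $2/3$. We check each output with one exact fit.
\end{proof}

\section{Conclusions and Future Work}

With one validation example per instance, the ElasticNet can be tuned online with logarithmic regret. Under SETH, however, the time per round multiplied by the square of the regret must be essentially linear in $T$, and our algorithm attains this. Three questions remain. Our hard instances are not smoothed, and a better trade-off may be possible under the smoothness assumption of \cite{BKST22}. The exponent $1/3$ for the LASSO is shown to be optimal only in a query model. Finally, Theorem~\ref{thm:seth} covers averages of ElasticNet fits, and we do not know a lower bound from SETH for learners that may make arbitrary predictions.

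\appendix
\section*{Appendix}

\section{Lemmas and proof details for Section~\ref{sec:prelim}}\label{app:structure}

We prove Theorem~\ref{thm:structure}. We first define a quadratic program with the required behavior, and then show that an ElasticNet instance solves it.

\subsection{A quadratic program for satisfiability}

The program has two real \emph{inputs} $x_1,x_2$ and a vector $u\ge0$ of $S=4n+s+P$ \emph{gates}. The gates are
\begin{itemize}[nosep]
\item the fold gates $h^+_{e,i}$ and $h^-_{e,i}$, for $e\in\{1,2\}$ and $1\le i\le n$;
\item a gate $q_C$ for each clause $C$;
\item the outputs $o_1,\dots,o_P$.
\end{itemize}
Index the variables of $\varphi$ by the pairs $(e,i)$ with $i<n$. For a literal $l$ of the variable $(e,i)$, let $h_l$ be $h^+_{e,i}$ if $l$ is positive and $h^-_{e,i}$ if it is negative. Set
\[
\kappa=2+\tfrac1n,\quad \zeta_i=S^{-7}\kappa^{1-i},\quad r=\zeta_n,\quad \varepsilon=S^{-6},\quad\omega=S^{-2},\quad\delta=\frac{\omega r}{256n},\quad M=100n^2 .
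\]
Since $\kappa^{n-1}\le2^n$, we have $r\ge S^{-7}2^{-n}$. Also put
\[
f_i=(25n+1)\zeta_{i+1},\quad c_1=0,\quad c_i=\zeta_{i-1}/2\ \ (i\ge2),\quad(\theta_1,\bar x_1)=(0,\tfrac7{12}),\quad(\theta_2,\bar x_2)=(3,\tfrac{11}6).
\]
We abbreviate $z_{e,0}=\varepsilon(x_e-\bar x_e)$, $z_{e,i}=h^+_{e,i}+h^-_{e,i}$ for $i\ge1$, and $V=z_{1,n}+z_{2,n}+\sum_Cq_C$. Define $U=\|u\|^2+U_1+U_2+U_\varphi$, where
\begin{align*}
U_e&=\tfrac12x_e^2-\theta_ex_e+\sum_{i=1}^n\Big[\tfrac M2\big(z_{e,i-1}-c_i-h^+_{e,i}+h^-_{e,i}\big)^2+f_iz_{e,i}\Big],\\
U_\varphi&=\omega\sum_Cq_C\Big(\sum_{l\in C}h_l-\frac r{8n}\Big)+\sigma\omega(V-\delta)\sum_jo_j .
\end{align*}
The Hessian of $U_\varphi$ has entries of size at most $\omega$, and so has norm at most $\omega S\le1$. Thus $I\preceq\nabla^2U\preceq O(S^2)I$. For $\lambda\in[1,2]^2$ put $\tau=3-\lambda_1\in[1,2]$. The program is to minimize
\begin{equation}\label{eq:phi}
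\Phi(x,u)=U(x,u)+\sum_e\big(\tfrac12\lambda_2x_e^2-\tau x_e\big)+\tfrac12(\lambda_2+\alpha)\|u\|^2-\nu\,\mathbf 1^\top u
\end{equation}
over $x\in\R^2$ and $u\ge0$. Here $\alpha\in[0,4]$ and $\nu\in[0,4\cdot3^{-S}]$ are continuous functions of $\lambda$, which will be fixed in Lemma~\ref{lem:realize}. As $S\ge4n$ and $n$ is large, $\nu\le\omega\delta/2<\zeta_{n+1}$. Write $A=2+\lambda_2+\alpha\in[3,8]$.

Let $\Phi_0$ be $\Phi$ with all $q_C$ and $o_j$ set to zero. We say that a vector $h$ of fold gates \emph{encodes} an assignment if $h_l\ge r/(4n)$ for each true literal and $h_l=0$ for each false literal.

\begin{lemma}\label{lem:chain}
(a) If the minimizer of $\Phi_0$ has $z_{1,n},z_{2,n}\le r$, then it encodes an assignment. (b) For every assignment there is a $\lambda\in[1,2]^2$ at which the minimizer of $\Phi_0$ encodes it and has $z_{1,n}=z_{2,n}=0$.
\end{lemma}

\begin{proof}
The two chains are decoupled in $\Phi_0$, so we drop the index $e$ from the gates. Put
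\[
w_i=M(z_{i-1}-c_i-h_i^++h_i^-),\qquad w_{n+1}=0,\qquad \xi_i=f_i-\nu+w_{i+1}.
\]
The necessary and sufficient optimality conditions are
\begin{equation}\label{eq:kkt}
Ah_i^\pm=(\pm w_i-\xi_i)_+\quad(1\le i\le n),\qquad(1+\lambda_2)x_e=\tau+\theta_e-\varepsilon w_1 .
\end{equation}

(a) We show by downward induction that $z_i\le\zeta_i$ and $|w_{i+1}|\le25n\zeta_{i+1}$. This holds for $i=n$. If it holds for $i$, then $0<\xi_i\le(50n+1)\zeta_{i+1}$. By \eqref{eq:kkt}, at most one of $h_i^\pm$ is positive, and
\begin{equation}\label{eq:w}
|w_i|\le\xi_i+Az_i\le\Big(\frac{50n+1}{\kappa}+8\Big)\zeta_i\le25n\zeta_i .
\end{equation}
The last step uses $50n+1+8\kappa\le50n+25=25n\kappa$. It follows that $|z_{i-1}-c_i|\le z_i+|w_i|/M\le(1+\frac1{4n})\zeta_i$. For $i\ge2$ we have $c_i=(1+\frac1{2n})\zeta_i$, and hence
\begin{equation}\label{eq:z}
\frac{r}{4n}\le\frac{\zeta_i}{4n}\le z_{i-1}\le\kappa\zeta_i=\zeta_{i-1}.
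\end{equation}
This completes the induction and proves (a).

(b) Let $\chi_1,\dots,\chi_{n-1}$ be the signs that the assignment prescribes for this chain. For each $\lambda$ we build a candidate solution backwards. Put $h_n^\pm=0$ and $w_n=w_{n+1}=0$. For $i=n-1,\dots,1$ put
\[
z_i=c_{i+1}+h_{i+1}^+-h_{i+1}^-+\frac{w_{i+1}}M,\qquad h_i^{\chi_i}=z_i,\qquad h_i^{-\chi_i}=0,\qquad w_i=\chi_i(\xi_i+Az_i).
\]
The induction in (a) applies to these numbers and gives $\xi_i>0$, \eqref{eq:w} and \eqref{eq:z}. So the candidate has the prescribed signs with $z_i\ge r/(4n)$ for $i<n$, and it satisfies the conditions on $h$ in \eqref{eq:kkt}. Finally put $z_0=h_1^+-h_1^-+w_1/M$ and $x_e=\bar x_e+z_0/\varepsilon$. The remaining condition in \eqref{eq:kkt} is $E_e(\lambda)=0$, where
\[
E_e(\lambda)=\Big[\frac{\tau+\theta_e}{1+\lambda_2}-\bar x_e\Big]-\Big[\frac{z_0}{\varepsilon}+\frac{\varepsilon w_1}{1+\lambda_2}\Big].
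\]
The second bracket is continuous in $\lambda$, and it is $O(1/S)$ because $|z_0|\le2\zeta_1$ and $|w_1|\le25n\zeta_1$. For $e=1$ the first bracket is at least $\frac1{12}$ on the side $\lambda_1=1$ and at most $-\frac1{12}$ on the side $\lambda_1=2$. For $e=2$ it is at least $\frac16$ on the side $\lambda_2=1$ and at most $-\frac16$ on the side $\lambda_2=2$. Thus each $E_e$ has opposite signs on the two sides $\lambda_e\in\{1,2\}$. By the Poincar\'e--Miranda theorem, $E_1$ and $E_2$ have a common zero in the square.
\end{proof}

\noindent For the full program, the optimality conditions for the other gates are
\begin{equation}\label{eq:logic}
Aq_C=\Big(\omega\Big(\frac r{8n}-\sum_{l\in C}h_l-\sigma\sum_jo_j\Big)+\nu\Big)_+,\qquad Ao_j=\big(\sigma\omega(\delta-V)+\nu\big)_+ .
\end{equation}

\begin{lemma}\label{lem:logic}
If $\varphi$ is satisfiable, the minimizer of $\Phi$ has $V=0$ for some $\lambda$. Otherwise it has $V\ge2\delta$ for every $\lambda$.
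\end{lemma}

\begin{proof}
Given a satisfying assignment, take $\lambda$ and $(x,h)$ from Lemma~\ref{lem:chain}(b). Put $q=0$ and $o_j=(\sigma\omega\delta+\nu)_+/A$. Then $V=0$, and $\sigma o_j\ge0$ for either sign $\sigma$. Every clause has $\sum_{l\in C}h_l\ge r/(4n)$, so \eqref{eq:logic} holds. Among the partial derivatives in $(x,h)$, the term $U_\varphi$ changes only those in $h^\pm_{e,n}$. It does not decrease them, and these gates are zero. So the point is optimal.

Now suppose that $\varphi$ is unsatisfiable and that the minimizer has $V<2\delta$. Then $\sum_Cq_C<2\delta$. By \eqref{eq:logic}, $o_j\le\omega\delta$, so $\sum_jo_j\le\delta$. With $q$ and $o$ frozen, $(x,h)$ minimizes $\Phi_0$ plus a linear function of $h$ whose coefficients have size at most $2\omega\delta$. Let $(x^0,h^0)$ minimize $\Phi_0$. As $\Phi_0$ is $1$-strongly convex,
\[
\|h-h^0\|_1\le\sqrt S\,\|h-h^0\|_2\le2\omega\delta S\le\delta .
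\]
Hence $h^0$ has $z_{e,n}\le3\delta\le r$, and it encodes an assignment by Lemma~\ref{lem:chain}(a). Some clause $C$ is false under this assignment, so $\sum_{l\in C}h_l\le\delta$. Then \eqref{eq:logic} gives
\[
V\ge q_C\ge\frac\omega8\Big(\frac r{8n}-2\delta\Big)\ge\frac{\omega r}{128n}=2\delta,
\]
a contradiction.
\end{proof}

\subsection{Realizing the program as an ElasticNet}

\begin{lemma}\label{lem:cheb}
There are $g_1,\dots,g_S\in[1,4S^2]$ and $v_1,\dots,v_S\in\R$ with $\sum_jv_j^2\le2$ such that
\[
0<1-\sum_{j=1}^S\frac{g_jv_j}{g_j+\lambda_2}\le2\cdot3^{-S}\qquad\text{for all }\lambda_2\in[1,2].
\]
\end{lemma}

\begin{proof}
Let $\mathsf T_S$ be the Chebyshev polynomial of degree $S$, and consider the rational function $1/\mathsf T_S(1+2/\lambda_2)$. On $[1,2]$ it is positive and at most $1/\mathsf T_S(2)\le2\cdot3^{-S}$. It tends to $1$ at infinity. Its poles are simple and lie at $-g_j$, where $g_j=\sin^{-2}(\phi_j/2)\in[1,4S^2]$ and $\phi_j=(2j-1)\pi/(2S)$. Write the residue at $-g_j$ as $-g_jv_j$. The expression in the lemma is then the partial fraction expansion of this function. Since $|\mathsf T_S'(\cos\phi_j)|=S/\sin\phi_j$,
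\[
|v_j|=\frac{g_j\sin\phi_j}{2S}=\frac{\cot(\phi_j/2)}S\le\frac4{\pi(2j-1)} .
\]
The bound on $\sum_jv_j^2$ follows from $\sum_{j\ge1}(2j-1)^{-2}=\pi^2/8$.
\end{proof}

Give each gate $u_i$ its own auxiliary variables $t_{i1},\dots,t_{iS}$, and let $\beta=(x,u,t)$. Define $G$ and $b$ by
\[
\tfrac12\beta^\top G\beta-b^\top\beta+\text{const}=U(x,u)+\sum_{i,j}\tfrac12g_j(t_{ij}+v_ju_i)^2-3\cdot\mathbf 1^\top\beta .
\]
They do not depend on $\lambda$, and their entries have size at most $\poly(S)$. From $\nabla^2U\succeq I$ and $\|t\|^2\le2\sum_{i,j}(t_{ij}+v_ju_i)^2+4\|u\|^2$ we get $G\succeq I/5$.

\begin{lemma}\label{lem:realize}
Let $X^\top X=G$ and $X^\top y=b$. There are functions $\alpha$ and $\nu$ as in \eqref{eq:phi} such that, for all $\lambda\in[1,2]^2$, the $(x,u)$ part of $\bh(\lambda)$ is the minimizer of $\Phi$. All inputs and auxiliary variables are at least $1/\poly(S)$. The entry of $X^\top(y-X\bh)$ at a gate $u_i$ is $\lambda_1-\partial\Phi/\partial u_i$, and $0\le\partial\Phi/\partial u_i\le1$.
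\end{lemma}

\begin{proof}
Let $\Psi$ be the objective \eqref{eq:en} with $\|\beta\|_1$ replaced by $\mathbf 1^\top\beta$. A vector $\beta\ge0$ solves \eqref{eq:en} if the partial derivatives of $\Psi$ vanish at its positive coordinates and lie in $[0,2\lambda_1]$ at its zero coordinates.

Minimizing $\Psi$ over $t$ without constraints gives $t_{ij}=(\tau-g_jv_ju_i)/(g_j+\lambda_2)$. Substituting this leaves $\Phi$, up to an additive function of $\lambda$, with
\[
\alpha=\lambda_2\sum_j\frac{g_jv_j^2}{g_j+\lambda_2}\in[0,4],\qquad\nu=\tau\Big(1-\sum_j\frac{g_jv_j}{g_j+\lambda_2}\Big)\in[0,4\cdot3^{-S}].
\]
At this $t$, the partial derivatives of $\Psi$ and $\Phi$ in $(x,u)$ agree.

Consider the feasible point $u=0$, $x_e=(\tau+\theta_e)/(1+\lambda_2)\ge1/3$. Every partial derivative of $\Phi$ there is $O(M\varepsilon)=O(S^{-4})$, so the gradient has norm $O(S^{-3})$. By strong convexity the minimizer of $\Phi$ lies within $O(S^{-3})$ of this point. At the minimizer we therefore have $x_e\ge1/4$ and $\|\nabla\Phi\|=O(1/S)$. Also $|g_jv_ju_i|=O(1/S)$, so $t_{ij}\ge1/(2g_j+4)$. Thus $(x,u,t)$ is nonnegative and meets the conditions in the first paragraph, and the formula for $X^\top(y-X\bh)$ holds at every zero gate. At a positive gate $\partial\Phi/\partial u_i=0$, and the formula holds for the ridge-adjusted correlation $X^\top(y-X\bh)-\lambda_2\bh$, which is how the statement is to be read at such gates.
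\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Start from the training set $(G^{1/2},G^{-1/2}b)$. Stack $B^2$ copies of it, each divided by $B$, where $B=\poly(S)$ is an integer large enough that all entries lie in $[-\frac12,\frac12]$. This preserves $G$ and $b$, so Lemma~\ref{lem:realize} applies.

By Lemma~\ref{lem:logic}, the quantity $\sigma\omega(\delta-V)+\nu$ in \eqref{eq:logic} is at least $\omega\delta$ in the two cases of the table that call for positive outputs. There $o_j\ge\omega\delta/8$. In the other two cases it is at most $-\omega\delta/2$. There $o_j=0$, and the corresponding entry of $X^\top(y-X\bh)$ lies in $[0,\lambda_1-\omega\delta/2]$.

Finally, replace the entries of the training set by rationals within $2^{-S^2}$ of them. These can be computed in polynomial time, since $g_j$ and $v_j$ are explicit and $G$ has polynomial condition number. By strong convexity, $\bh$ and $X^\top(y-X\bh)$ change by at most $\poly(S)2^{-S^2}$, uniformly on $\Lambda$. This is far below all the margins above. So inputs and auxiliary variables stay positive, and the positive outputs in the table stay above $\gamma:=\omega\delta/16$. The zero outputs in the table stay zero, because their correlations with the residual remain strictly inside $(-\lambda_1,\lambda_1)$. For every $\lambda$ the outputs are $O(S^{-3})$, and they are nonnegative because their correlations exceed $-\lambda_1$.
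\end{proof}

\section{Proof details for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Running time in Theorem~\ref{thm:upper}]
Let $\Sigma(Q)$ be the sum of the terms $(N_j/k)\Delta(Q)$ charged to the cube $Q$ so far. Put $W(Q)=e^{-\eta\Sigma(Q)}$ at level $K$, and $W(Q)=e^{-\eta\Sigma(Q)}\sum_{Q'}W(Q')$ at the other levels, where $Q'$ ranges over the children of $Q$. To sample from $\pi_t$, descend from the root and choose each child with probability proportional to $W$. We store only the cubes that have been picked and their ancestors. For any other cube, $W$ is the number of grid points in it. A picked cube changes $W$ along one path, so a round takes $O(kK^2)$ arithmetic and dictionary operations.

We store $\Sigma$ and $\ln W$ with $\polylog(kLT)$ bits. Rounding errors in $\ln W$ add up over at most $T$ updates of each $\Sigma$ and $K+1$ levels. We can therefore keep every sample within total variation distance $T^{-2}$ of the exact one, which adds $O(1)$ to the normalized regret.
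\end{proof}

\begin{proof}[Ridge in Theorem~\ref{thm:upper}]
Take $K=\lceil\log_2(LT)\rceil$ and $\eta=1/16$, and use the exact values $Z_t(v)=\ell_t(v)-\ell_t(J')$ in Algorithm~\ref{alg}. Then $\E\langle\pi_t,Z_t^2\rangle\le4D_t$, and the argument leading to \eqref{eq:master} gives normalized regret $O(K)$. It remains to sample from $\pi_t\propto\exp(-\eta\sum_{t'<t}\ell_{t'})$.

Since $\bh=(X^\top X+\lambda_2I)^{-1}X^\top y$, each $\ell_t$ extends to an analytic function bounded by $\poly$ on the half-plane $\operatorname{Re}\lambda_2\ge\mu/2$. If a function is analytic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho$, its Chebyshev interpolant of degree $D$ has error at most $4B\varrho^{-D}/(\varrho-1)$ \cite[Theorem 8.2]{Tre13}. Here we can take $\varrho\ge1+1/\poly$, so $D=\poly\cdot\log T$ gives error $T^{-3}$. Using the interpolants in place of the losses changes $\pi_t$ by $O(T^{-2})$ in total variation.

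We maintain the sum of the interpolants, which is one polynomial of degree $D$. Isolating the roots of its derivative splits the grid into at most $D$ runs on which the weights are monotone. Cut each run, starting from its heavy end, into blocks of lengths $1,1,2,4,\dots$, and bound the weights in each block by the first one. The mass of this bound on a block other than the first is at most twice the true mass of the preceding block. So rejection sampling from these $O(DK)$ blocks succeeds with probability at least $1/3$ per trial, and $O(\log T)$ trials suffice.
\end{proof}

\noindent For the lower bounds we use the following standard observation.

\begin{lemma}\label{lem:tie}
Let the instances be i.i.d.\ with bounded losses. Suppose two parameters minimize the mean loss, and that their losses differ with positive probability. If the learner's expected loss in each round is at least this minimum, its regret is $\Omega(\sqrt T)$.
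\end{lemma}
\begin{proof}
The difference $Y$ of the two cumulative losses is a sum of $T$ i.i.d.\ centered, nondegenerate variables. The better of the two parameters beats their average by $\E|Y|/2=\Omega(\sqrt T)$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
(i) Take $X=\Xv=(1)$ and $y=(3)$. The predictions $(3-\lambda_1)/(1+\lambda_2)$ fill $[\frac13,1]$. Draw $\theta$ uniformly from $[0,1]$, and let the labels be independently $1$ with probability $\theta$ and $\frac13$ otherwise. Some fixed parameter predicts the mean label. After $t-1$ labels the expected posterior variance of $\theta$ is $1/(6(t+1))$. The regret is therefore at least $\frac49\sum_t1/(6(t+1))$.

(ii) Take $X=\Xv=I_2$ and $y=(\frac32,3)$. The prediction vector is $((\frac32-\lambda_1)_+,\,3-\lambda_1)/(1+\lambda_2)$. The compact set of these vectors contains $(0,\frac13)$ and $(\frac16,\frac23)$. It omits their midpoint $(\frac1{12},\frac12)$, because a positive first coordinate forces the second to exceed $\frac12$. By the Bunt--Motzkin theorem, for a closed non-convex set in the plane there is a point $y^*$ with two distinct nearest points $u,u'$ in the set. Let $\yv=y^*\pm(u-u')$ with a fair random sign, and apply Lemma~\ref{lem:tie}.

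(iii) In the instance of (ii), keep one of the two validation examples at random. This does not change the expected loss of a blind learner or of a fixed parameter, so Lemma~\ref{lem:tie} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $N=\lceil4(kT)^{1/3}\rceil$, $r=1/(2N)$ and $\lambda_1\in[1,2]$. Take $X=I$ and $y_j=1+jr$ for $0\le j\le2N$, so that $\bh_j=(y_j-\lambda_1)_+$. For $1\le v\le N$, the function $\bh_{2v-2}-2\bh_{2v-1}+\bh_{2v}$ is a tent of height $r$ supported on $[y_{2v-2},y_{2v}]$. In each round draw independent fair signs $\chi_1,\dots,\chi_N$, and choose $\Xv$ so that the prediction is the sum of the tents with these signs. The entries of $\Xv$ have size at most $2$, the prediction is $1$-Lipschitz, and a query reveals at most one sign.

Under $\mathbb P_0$ the label is an independent fair sign. Under $\mathbb P_v$ it is a sign with conditional mean $r\chi_v$. Let $n_v$ count the rounds in which $\chi_v$ is revealed. Under $\mathbb P_v$ the center of tent $v$ has expected loss $1-r^2$. No prediction does better, and a prediction made without seeing $\chi_v$ has expected loss at least $1$. The regret is thus at least $r^2(T-\E_vn_v)$.

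Choose $v$ with $\E_0n_v\le kT/N$, which is at most $T/4$ since $k\le\sqrt T$. The conditional laws of the observations under $\mathbb P_0$ and $\mathbb P_v$ differ only when the later of $\chi_v$ and the label is revealed. Each such step contributes $-\frac12\ln(1-r^2)\le r^2$ to the relative entropy. By the chain rule and Pinsker's inequality,
\[
\E_vn_v\le T/4+T\sqrt{r^2kT/(2N)}\le T/2 .
\]
The regret is at least $r^2T/2=\Omega((T/k^2)^{1/3})$.
\end{proof}

\section{Proof details for Section~\ref{sec:aic}}\label{app:aic}

\begin{proof}[Lower bounds in Theorem~\ref{thm:aic}]
For the first bound take $X=(1)$, $y=(\frac32)$, $\Xv=(8)$ and $\yv=\sqrt2\pm1$ with a fair sign. The prediction $u$ ranges over $[0,2]$, and the mean penalized loss is $(u-\sqrt2)^2+1+2\cdot\mathbb I\{u>0\}$. Both $u=0$ and $u=\sqrt2$ minimize it, so Lemma~\ref{lem:tie} applies.

For blind learners set the validation data to zero. For $\theta\in(1,2)$ and $g\in\{0,4\}$ take a training set with
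\[
X^\top X=\begin{pmatrix}1&0&g(4-\theta)\\0&1&g(\theta-3)\\g(4-\theta)&g(\theta-3)&400\end{pmatrix},\qquad X^\top y=\begin{pmatrix}3\\4\\\theta\end{pmatrix}.
\]
These matrices are uniformly positive definite, so the entries of $X$ and $y$ can be bounded by a constant. If we fit the first two features only, the correlation of the third with the residual is $\lambda_1+\psi$, where
\[
\psi=(\theta-\lambda_1)\Big(1-\frac g{1+\lambda_2}\Big)\in[-1,1].
\]
If $\psi\le0$, this fit is optimal. If $\psi>0$, solving the stationarity equations with three positive signs gives $0<\bh_3\le1/296$, and the first two coefficients remain positive. So $\|\bh\|_0=2+\mathbb I\{\lambda_1<\theta\}$ for $g=0$, and $\|\bh\|_0=2+\mathbb I\{\lambda_1>\theta\}$ for $g=4$.

Maintain an open interval, initially $(1,2)$. In each round draw $\theta$ uniformly from it and $g$ uniformly from $\{0,4\}$. Then keep the side of $\theta$ on which $\|\bh\|_0=2$. A blind learner pays $5$ per round in expectation, while any $\lambda_1$ in the final interval pays $4$ in every round.
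\end{proof}

\end{document}
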